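# A deterministic universal trust-region method without function evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**
We present a deterministic trust-region method for nonconvex unconstrained optimization that never evaluates the objective function and needs no information about its smoothness. Suppose that the objective is bounded below, that its gradient is $\nu$-Hölder continuous near the initial sublevel set, and that the model Hessians are bounded. Then the method finds an $\epsilon$-stationary point within $\mathcal{O}(\epsilon^{-(1+\nu)/\nu})$ gradient evaluations. This holds for every $\nu\in(0,1]$, and the order is optimal for deterministic gradient-only methods. With exact $\nu$-Hölder continuous Hessians and accurately solved subproblems, the bound becomes $\mathcal{O}(\epsilon^{-(2+\nu)/(1+\nu)})$. The method returns $\mathcal{O}(|\log\epsilon|)$ times to its starting point. We prove that any deterministic gradient-only method attaining the first bound uniformly in $\nu\in[1/2,1]$ makes $\Omega(|\log\epsilon|)$ uphill moves in the worst case. Finally, for Lipschitz gradients and bounded model Hessians, we show that the flexible AdaTrust method of Grapiglia and Stella needs $\mathcal{O}(|\log\epsilon|^2\epsilon^{-2})$ evaluations. This order is attained for an admissible choice of its parameters, and it drops to $\mathcal{O}(\epsilon^{-2})$ under their additional boundedness assumption.

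**Keywords** Unconstrained optimization · Trust-region method · Function-free method · Hölder continuity · Worst-case complexity

## 1 Introduction

We consider the unconstrained minimization problem

$$\min_{x\in\mathbb{R}^n} f(x), \tag{1.1}$$

in which $f$ is continuously differentiable, possibly nonconvex, and has a finite lower bound $f_{low}$. The goal is an *$\epsilon$-stationary point*, that is, a point $x$ with $\|\nabla f(x)\|\le\epsilon$. Given an iterate $x_k$ with gradient $g_k=\nabla f(x_k)$, a symmetric matrix $B_k$ and a radius $\Delta_k>0$, a trust-region method [6] forms the subproblem

$$\min_{\|d\|\le\Delta_k}\ m_k(d)\equiv g_k^Td+\tfrac12 d^TB_kd \tag{1.2}$$

and computes a feasible step $d_k$ such that

$$m_k(0)-m_k(d_k)\ge\tfrac12\|g_k\|\min\left\{\Delta_k,\frac{\|g_k\|}{\|B_k\|}\right\}. \tag{1.3}$$

The quotient is read as $+\infty$ when $B_k=0$. Classical methods choose the next radius by comparing this predicted decrease with the actual decrease of $f$. When values of $f$ are expensive or unavailable, one needs a *function-free* method instead.

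Grapiglia and Stella [8] introduced such a method, called AdaTrust. It uses $\Delta_k=\|g_k\|/b_k$ and always sets $x_{k+1}=x_k+d_k$. Starting from $\omega_0=\|g_0\|$ and $b_0\ge b_{\min}>0$, it updates

$$(b_{k+1},\omega_{k+1})=\begin{cases}(\hat b_k,\ \|g_{k+1}\|), & \text{if }\|g_{k+1}\|\le\alpha\omega_k,\\ (b_k+\|g_{k+1}\|^2/b_k,\ \omega_k), & \text{otherwise,}\end{cases} \tag{1.4}$$

where $\alpha\in[0,1)$ and $\hat b_k\in[b_{\min},b_k]$ is arbitrary. For an $L$-Lipschitz gradient and $\|B_k\|\le M$, their main result [8, Theorem 1] gives a bound of $\mathcal{O}(\epsilon^{-2})$ iterations when $\alpha=0$. For the flexible variant $\alpha>0$, the bound is $|\log\epsilon|\,\epsilon^{-2}$ times a factor that depends on the iterates. That factor is bounded under two further assumptions [8, Corollary 3].

Bounds of order $\epsilon^{-2}$ are also known for WNGrad [17], AdaGrad-Norm [16], and the function-free trust-region methods of Gratton, Jerad and Toint [9]. The last authors obtained the order $\epsilon^{-3/2}$ for a function-free regularization method with Lipschitz Hessians, and indicated an extension to Hölder continuity [10]. Marumo and Takeda [12] recently obtained both orders with prescribed regularization parameters and restarts. All these methods are designed for one given degree of smoothness.

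A method is *universal* [13] if it adapts to an unknown Hölder exponent $\nu$. In nonconvex optimization, universal methods reach the order $\epsilon^{-(1+\nu)/\nu}$ for Hölder gradients [3, 18] and $\epsilon^{-(2+\nu)/(1+\nu)}$ for Hölder Hessians [3, 7, 15]. They all evaluate $f$. We know of no deterministic function-free method in the literature that attains these orders without knowing $\nu$.

Our contributions are the following.

1. We give a deterministic function-free trust-region method that attains both orders with a single radius rule (Theorem 1, Corollaries 1 and 2). The first order requires bounded matrices $B_k$ and a gradient that is Hölder continuous near the initial sublevel set. The second requires exact, globally Hölder continuous Hessians and sufficiently accurate steps. Under the assumptions of [8, Theorem 1], our bound is $\mathcal{O}(\epsilon^{-2})$. It is linear in $L+M$ and, up to a squared logarithm, in $f(x_0)-f_{low}$. The bound in [8] is quartic in the first quantity and quadratic in the second.

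2. We show that no choice of step lengths along descent directions achieves this. If a deterministic gradient-only method never moves uphill and has order $\epsilon^{-2}$ for $\nu=1$, then it loses a factor $\epsilon^{-(1-\nu)}$ for each $\nu<1$ (Theorem 2). Optimality uniformly in $\nu\in[1/2,1]$ forces $\Omega(|\log\epsilon|)$ uphill moves (Theorem 3), which matches the number of restarts of our method.

3. We sharpen the analysis of flexible AdaTrust itself. Under the assumptions of [8, Theorem 1], its complexity is $\mathcal{O}(|\log\epsilon|^2\epsilon^{-2})$, and an admissible choice of $\hat b_k$ attains this order. Under the assumptions of [8, Corollary 3], the logarithm can be removed (Theorems 4 and 5).

Section 2 contains the new method and its analysis. Section 3 is devoted to lower bounds, and Section 4 to AdaTrust. Section 5 closes the paper.

## 2 The method and its worst-case complexity analysis

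The radius of the new method is

$$\Delta_k=\frac{\eta_k}{\omega_k}, \tag{2.1}$$

where $\eta_k$ is a target for the decrease of $f$, and $\omega_k$ is a reference gradient norm. We call iteration $k$ *successful* if $\|\nabla f(x_k+d_k)\|\le\omega_k/2$, and *unsuccessful* otherwise. Only successful iterations change $\omega_k$.

The iterations are grouped into *cycles* $j=0,1,\ldots$, each of which starts at $x_0$. Cycle $j$ consists of *blocks* $(j,i)$, where $i\ge1$ and $i^2\le2^j$. Block $(j,i)$ ends after $N_{j,i}$ unsuccessful iterations and uses a constant target:

$$N_{j,i}=\left\lfloor\frac{2^j}{i^2}\right\rfloor,\qquad \eta_k=\frac{\sigma2^i}{N_{j,i}}. \tag{2.2}$$

Here $\sigma>0$ is arbitrary.

**Algorithm 1. Universal function-free trust-region method**

**Step 0.** Choose $x_0\in\mathbb{R}^n$ and $\sigma>0$. Set $\omega_0=\|g_0\|$, $(j,i,t):=(0,1,0)$ and $k:=0$.

**Step 1.** If $\omega_k=0$, stop. Otherwise, choose a symmetric matrix $B_k$ and define $\Delta_k$ by (2.1)–(2.2). Compute $d_k$ satisfying $\|d_k\|\le\Delta_k$ and (1.3), and set $y_k=x_k+d_k$.

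**Step 2.** If $\|\nabla f(y_k)\|\le\omega_k/2$, set $\omega_{k+1}=\|\nabla f(y_k)\|$. Otherwise, set $\omega_{k+1}=\omega_k$ and $t:=t+1$. If now $t=N_{j,i}$, set $(i,t):=(i+1,0)$.

**Step 3.** If $i^2\le2^j$, set $x_{k+1}=y_k$. Otherwise, *restart*: set $x_{k+1}=x_0$ and $(j,i):=(j+1,1)$. Set $k:=k+1$ and return to Step 1.

The targets of the unsuccessful iterations of block $(j,i)$ add up to $\sigma2^i$, which acts as a guess for $f(x_0)-f_{low}$. This gap does not depend on $\epsilon$. By contrast, the appropriate radius is of order $\epsilon^{1/\nu}$, and a search for it would have to cover on the order of $|\log\epsilon|$ scales. Guessing the gap is what keeps this logarithmic factor out of our bounds.

**Remark 1** Several ingredients come from earlier work. The reference value $\omega_k$ is that of AdaTrust [8] with $\alpha=1/2$. Dividing a target decrease by a gradient norm is the idea of Polyak's step size [14]. Marumo and Takeda [12] also double a horizon and return to $x_0$ because monotonicity of $f$ is not guaranteed. Sharing a budget among guesses of a parameter is a standard device; see, e.g., [1].

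**Remark 2** Since $g_0$ can be stored, an iteration costs one gradient evaluation. The method does not use $\epsilon$. A successful iteration at least doubles the radius and never causes a restart.

**Remark 3** For second-order models we will also ask that

$$m_k(0)-m_k(d_k)\ge\frac{\Delta_k}{2}\left(\|\nabla m_k(d_k)\|-\frac{\omega_k}{8}\right). \tag{2.3}$$

An exact solution of (1.2) satisfies $\nabla m_k(d_k)=-\mu d_k$ for some $\mu\ge0$ with $B_k+\mu I\succeq0$ and $\mu(\Delta_k-\|d_k\|)=0$ [6, Chapter 7]. Hence

$$m_k(0)-m_k(d_k)=\tfrac12d_k^T(B_k+\mu I)d_k+\tfrac{\mu}{2}\|d_k\|^2\ge\tfrac{\Delta_k}{2}\|\nabla m_k(d_k)\|.$$

So (2.3) holds for exact solutions and for all steps close enough to them.

Throughout this section we make the following assumption.

**A1.** $f(x)\ge f_{low}$ for all $x\in\mathbb{R}^n$. We write $\Gamma=f(x_0)-f_{low}$.

Smoothness enters only through a radius on which the model is reliable. Given $\epsilon>0$, we call $r>0$ an *$\epsilon$-safe radius* if at least one of the following conditions holds.

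**C1.** For every $k$ with $f(x_k)\le f(x_0)$ and $\|g_k\|>\epsilon$,
$$r\|B_k\|\le\tfrac14\|g_k\|\quad\text{and}\quad\|\nabla f(x_k+d)-g_k\|\le\tfrac14\|g_k\|\ \text{ whenever }\|d\|\le r.$$

**C2.** For every $k$, the step $d_k$ satisfies (2.3), and
$$\|\nabla f(x_k+d)-\nabla m_k(d)\|\le\tfrac{\epsilon}{16}\ \text{ whenever }\|d\|\le r.$$

Our aim is to bound every $T$ such that

$$\|g_k\|>\epsilon\quad\text{for }k=0,\ldots,T. \tag{2.4}$$

We begin with the successful iterations.

**Lemma 1** *Algorithm 1 satisfies $\|g_k\|\ge\omega_k/2$ for all $k$. If (2.4) holds, then $\omega_k>\epsilon$ for $k\le T$, and the set $\mathcal S$ of successful iterations in $\{0,\ldots,T-1\}$ satisfies*

$$|\mathcal S|<\log_2\frac{\|g_0\|}{\epsilon}\qquad\text{and}\qquad\sum_{k\in\mathcal S}\frac{\epsilon}{\omega_k}<1. \tag{2.5}$$

*Proof* The sequence $\{\omega_k\}$ is nonincreasing. We have $\|g_k\|=\omega_k$ for $k=0$ and after a successful iteration, and $\|g_k\|=\omega_0\ge\omega_k$ after a restart. In the remaining case, the failure of the test in Step 2 gives $\|g_k\|>\omega_k/2$.

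Each $\omega_k$ equals $\|g_\ell\|$ for some $\ell\le k$, so (2.4) implies $\omega_k>\epsilon$ for $k\le T$. If $\mathcal S=\{k_1<\cdots<k_s\}$, then $\omega_0\ge2^s\omega_T$ and $\omega_{k_\ell}\ge2^{s-\ell+1}\omega_T$ for each $\ell$. Since $\omega_T>\epsilon$, (2.5) follows. □

The next two lemmas show that, within a safe radius, an unsuccessful iteration achieves a fixed fraction of its target.

**Lemma 2** *Suppose that C1 holds. If $f(x_k)\le f(x_0)$, $\|g_k\|>\epsilon$ and $\Delta_k\le r$, then*

$$f(y_k)\le f(x_k)-\frac{\eta_k}{16}. \tag{2.6}$$

*Proof* Since $\Delta_k\|B_k\|\le\|g_k\|/4$, the minimum in (1.3) equals $\Delta_k$. Thus

$$g_k^Td_k=m_k(d_k)-\tfrac12d_k^TB_kd_k\le-\tfrac12\|g_k\|\Delta_k+\tfrac18\|g_k\|\Delta_k.$$

Using C1 again, we get

$$f(y_k)-f(x_k)=g_k^Td_k+\int_0^1\big(\nabla f(x_k+\tau d_k)-g_k\big)^Td_k\,d\tau\le\left(-\tfrac38+\tfrac14\right)\|g_k\|\Delta_k.$$

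By Lemma 1 and (2.1), $\|g_k\|\Delta_k\ge\eta_k/2$, which gives (2.6). □

For second-order models we use the alternative between a decrease of $f$ and a small new gradient, familiar from methods such as [11].

**Lemma 3** *Suppose that C2 holds. If $\omega_k>\epsilon$ and $\Delta_k\le r$, then*

$$f(y_k)\le f(x_k)+\frac{\eta_k}{16}\cdot\frac{\epsilon}{\omega_k}. \tag{2.7}$$

*If, in addition, iteration $k$ is unsuccessful, then (2.6) holds.*

*Proof* Integrating the bound in C2 along the step gives

$$f(y_k)-f(x_k)\le m_k(d_k)+\frac{\epsilon\Delta_k}{16}.$$

As $m_k(d_k)\le0$ by (1.3), we obtain (2.7). If the iteration is unsuccessful, then

$$\|\nabla m_k(d_k)\|\ge\|\nabla f(y_k)\|-\frac{\epsilon}{16}>\frac{7\omega_k}{16}.$$

Hence (2.3) yields $m_k(d_k)\le-\frac5{32}\omega_k\Delta_k=-\frac5{32}\eta_k$. Since $\epsilon\Delta_k<\eta_k$, we conclude that $f(y_k)-f(x_k)\le-\frac3{32}\eta_k$. □

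We can now prove the main result. It involves two constants that do not depend on $\epsilon$:

$$\hat\Gamma=2\sigma+32\Gamma,\qquad\lambda=\left\lceil\log_2(\hat\Gamma/\sigma)\right\rceil. \tag{2.8}$$

**Theorem 1** *Suppose that A1 holds, and let $\{x_k\}$ be generated by Algorithm 1. Given $\epsilon>0$, let $r$ be an $\epsilon$-safe radius. If (2.4) holds, then*

$$T<14\,Q+\log_2\frac{\|g_0\|}{\epsilon},\qquad\text{where }Q=\lambda^2\left(1+\frac{\hat\Gamma}{\epsilon r}\right). \tag{2.9}$$

*Moreover, fewer than $2+\log_2Q$ restarts occur in iterations $0,\ldots,T-1$.*

*Proof* Let $P=\sigma2^\lambda$, so that $\hat\Gamma\le P<2\hat\Gamma$. Let $J$ be the integer with $2Q\le2^J<4Q$. Then $2^J/\lambda^2>2+P/(\epsilon r)$. Hence block $(J,\lambda)$ exists and $N_{J,\lambda}\ge\max\{2,P/(\epsilon r)\}$. Its target $\bar\eta=P/N_{J,\lambda}$ therefore satisfies

$$\bar\eta\le\min\{P/2,\ \epsilon r\}. \tag{2.10}$$

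We claim that this block is not completed within iterations $0,\ldots,T-1$. Assume otherwise, and let $p,\ldots,q$ be the iterations of blocks $(J,1),\ldots,(J,\lambda)$, where $q\le T-1$. Then $x_p=x_0$, and $x_{k+1}=y_k$ for $p\le k<q$. By (2.2), the targets do not decrease along a cycle. Thus Lemma 1 and (2.10) give

$$\eta_k\le\bar\eta\quad\text{and}\quad\Delta_k\le\bar\eta/\epsilon\le r\qquad\text{for }k=p,\ldots,q.$$

*Case I: C1 holds.* By Lemma 2 and induction, $f(x_k)\le f(x_0)$ and (2.6) hold for $k=p,\ldots,q$.

*Case II: C2 holds.* By Lemma 3, (2.6) holds at the unsuccessful iterations among $p,\ldots,q$. By (2.7) and (2.5), the successful ones increase $f$ by at most $\bar\eta/16$ in total.

In both cases, the $N_{J,\lambda}$ unsuccessful iterations of block $(J,\lambda)$ decrease $f$ by at least $P/16$ in total. The other iterations among $p,\ldots,q$ increase it by at most $\bar\eta/16$ in total. By (2.10) and $P>32\Gamma$,

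$$f(y_q)\le f(x_0)-\frac{P}{16}+\frac{\bar\eta}{16}\le f(x_0)-\frac{P}{32}<f_{low}.$$

This contradicts A1 and proves the claim.

Consequently, iterations $0,\ldots,T-1$ lie in cycles $0,\ldots,J$ and contain at most $J<2+\log_2Q$ restarts. The number of unsuccessful iterations among them is at most

$$\sum_{j=0}^{J}\sum_{i\ge1}\frac{2^j}{i^2}<\frac{\pi^2}{3}\,2^J<14\,Q.$$

Adding the bound on $|\mathcal S|$ in (2.5) gives (2.9). □

We first apply Theorem 1 under the following assumptions.

**A2.** There are $\nu\in(0,1]$, $L>0$ and $R\in(0,+\infty]$ such that $\|\nabla f(y)-\nabla f(x)\|\le L\|y-x\|^\nu$ whenever $f(x)\le f(x_0)$ and $\|y-x\|\le R$.

**A3.** There is $M\ge0$ such that $\|B_k\|\le M$ for all $k$.

**Corollary 1** *Suppose that A1–A3 hold. If Algorithm 1 satisfies (2.4), then*

$$T<14\lambda^2\left[1+\hat\Gamma\left(\frac{(4L)^{1/\nu}}{\epsilon^{(1+\nu)/\nu}}+\frac{4M}{\epsilon^2}+\frac{1}{R\epsilon}\right)\right]+\log_2\frac{\|g_0\|}{\epsilon}.$$

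*In particular, an $\epsilon$-stationary point is found with $\mathcal{O}(\epsilon^{-(1+\nu)/\nu})$ gradient evaluations and $\mathcal{O}(|\log\epsilon|)$ restarts.*

*Proof* Define $r$ by $1/r=(4L/\epsilon)^{1/\nu}+4M/\epsilon+1/R$. Then $r\le R$, $Lr^\nu\le\epsilon/4$ and $Mr\le\epsilon/4$. So C1 holds, and Theorem 1 applies. □

The assumptions of [8, Theorem 1] imply A1–A3 with $\nu=1$ and $R=+\infty$. Our leading term is then $56\lambda^2\hat\Gamma(L+M)\epsilon^{-2}$. The first-order bounds in [8, 9, 12, 16] grow at least quadratically with $L$ unless their parameters are chosen using $L$. For $M\le L$ and $\sigma\le\Gamma$, our leading term is within a factor $\mathcal{O}(\lambda^2)$ of the dimension-free lower bound $\Omega(L\Gamma\epsilon^{-2})$ of [2], which also covers methods that evaluate $f$.

The same radius rule takes advantage of second derivatives.

**A4.** $f$ is twice continuously differentiable, and there are $\nu\in(0,1]$ and $H>0$ such that $\|\nabla^2f(y)-\nabla^2f(x)\|\le H\|y-x\|^\nu$ for all $x,y$. Moreover, $B_k=\nabla^2f(x_k)$ and (2.3) holds for all $k$.

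**Corollary 2** *Suppose that A1 and A4 hold. If Algorithm 1 satisfies (2.4), then*

$$T<14\lambda^2\left[1+\frac{\hat\Gamma\,(16H)^{1/(1+\nu)}}{\epsilon^{(2+\nu)/(1+\nu)}}\right]+\log_2\frac{\|g_0\|}{\epsilon}.$$

*Proof* By A4, $\|\nabla f(x_k+d)-\nabla m_k(d)\|\le H\|d\|^{1+\nu}$. Hence C2 holds with $r=(\epsilon/(16H))^{1/(1+\nu)}$. □

Global convergence does not require any Hölder condition if the initial sublevel set is bounded.

**Corollary 3** *Suppose that A1 and A3 hold and that $\{x: f(x)\le f(x_0)\}$ is bounded. Then Algorithm 1 stops at a stationary point, or $\liminf_{k\to\infty}\|g_k\|=0$. The same conclusion holds under the assumptions of Corollary 1 or Corollary 2.*

*Proof* In the first setting, $\nabla f$ is uniformly continuous on the compact set of points within distance $1$ of the sublevel set. So, for each $\epsilon>0$, C1 holds for some $r>0$. In the other two settings, safe radii were given above. Theorem 1 then yields $\inf_k\|g_k\|=0$. If some $g_k$ vanishes, then $\omega_k=0$ by Lemma 1 and the method stops. Otherwise the lower limit is zero. □

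Near a nondegenerate minimizer, the restarts do not prevent fast convergence.

**Corollary 4** *Suppose that A1 and A4 hold, that (1.2) is solved exactly, and that Algorithm 1 does not stop. Assume that the points $y_k$ of the successful iterations have an accumulation point $x^*$ with $\nabla^2f(x^*)\succ0$. Then only finitely many restarts occur, and $x_k\to x^*$ with Q-order at least $1+\nu$.*

*Proof* Corollary 3 and Lemma 1 give $\omega_k\to0$, and so $\nabla f(x^*)=0$. By Lemma 1, $\|g_\ell\|>\omega_k/3$ for all $\ell\le k$. Corollary 2 with $T=k$ and $\epsilon=\omega_k/3$ then shows that $k+1=\mathcal{O}(\omega_k^{-(2+\nu)/(1+\nu)})$.

If iteration $k$ lies in cycle $j\ge1$, then $k\ge N_{j-1,1}=2^{j-1}$ and $\eta_k\ge\sigma2^{1-j}$. In cycle $0$ we have $\eta_k=2\sigma$. Thus $\eta_k\ge\sigma/(k+1)$ for all $k$. Since $(2+\nu)/(1+\nu)<2$,

$$\frac{\Delta_k}{\omega_k}\ge\frac{\sigma}{(k+1)\omega_k^2}\to+\infty.$$

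By the standard local analysis of Newton's method, there are a ball $U$ centered at $x^*$ and a constant $c>0$ with the following properties. For $x\in U$, the Hessian at $x$ is positive definite, and the Newton point $x^+$ satisfies

$$\|x^+-x\|\le c\|\nabla f(x)\|,\qquad\|\nabla f(x^+)\|\le\tfrac12\|\nabla f(x)\|,$$

$$\|x^+-x^*\|\le\min\left\{\tfrac12,\ c\|x-x^*\|^\nu\right\}\|x-x^*\|.$$

Choose $k$ such that iteration $k-1$ is successful, $x_k\in U$, and $\Delta_\ell\ge c\,\omega_\ell$ for all $\ell\ge k$. As $\|g_k\|=\omega_k$, the Newton step is feasible for (1.2) and hence equals $d_k$. So iteration $k$ is successful and $x_{k+1}\in U$. By induction, all later iterations are successful Newton iterations. □

## 3 Lower complexity bounds

We now show that the order in Corollary 1 is optimal and that uphill moves, such as our restarts, are needed to attain it for all $\nu$. One variable suffices. For $\nu\in(0,1]$, let $\mathcal F_\nu$ be the class of differentiable functions $f:\mathbb{R}\to\mathbb{R}$ such that

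$$|f'(x)-f'(y)|\le4|x-y|^\nu\ \text{ for all }x,y,\qquad|f'(0)|\le1,\qquad f(0)-\inf f\le2.$$

A *deterministic gradient-only method* evaluates $f'$ at points $z_0=0,z_1,\ldots$, where $z_{k+1}$ is determined by $\epsilon$ and $f'(z_0),\ldots,f'(z_k)$. Let $E(\nu,\epsilon)$ be the supremum over $\mathcal F_\nu$ of the number of evaluations up to and including the first $\epsilon$-stationary point. Move $k$ is *uphill* if $f'(z_k)(z_{k+1}-z_k)>0$.

Fix $\epsilon\in(0,1/2]$ and put $\gamma=2\epsilon$. We use two elementary inequalities. First, for $s\ge0$,

$$\gamma s-s^{1+\nu}\le\gamma^{1+1/\nu},\qquad\text{and}\qquad\gamma s-s^{1+\nu}\le0\ \text{ if }s\ge\gamma^{1/\nu}. \tag{3.1}$$

Second, if at most $N$ nonnegative numbers $s_\ell$ have sum $X$, then convexity gives

$$\sum_\ell s_\ell^{1+\nu}\ge X^{1+\nu}N^{-\nu}. \tag{3.2}$$

Let $\hat z_0,\hat z_1,\ldots$ be the points that the method generates when every evaluation returns $-\gamma$, and let $Z_N=\{\hat z_0,\ldots,\hat z_{N-1}\}$. For a nonnegative $X\in Z_N$, the points of $Z_N$ divide $[0,X]$ into fewer than $N$ intervals. Denoting their lengths by $s_\ell$, we define

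$$G_{\nu,N}(X)=\gamma X-\sum_\ell s_\ell^{1+\nu}=\sum_\ell\left(\gamma s_\ell-s_\ell^{1+\nu}\right). \tag{3.3}$$

The next lemma hides increases of $f$ between the evaluation points. This resisting-oracle idea appears for $\nu=1$ in Chewi, Bubeck and Salim [5]. See also the interpolation examples in [4].

**Lemma 4** *If $G_{\nu,N}(X)\le1$ for every nonnegative $X\in Z_N$, then some $f\in\mathcal F_\nu$ satisfies $f'=-\gamma$ on $Z_N$. In particular, $E(\nu,\epsilon)>N$.*

*Proof* Define

$$h(x)=4\operatorname{dist}\big(x,\,Z_N\cup(-\infty,0]\big)^\nu,\qquad f(x)=-\gamma x+\int_0^xh(\tau)\,d\tau.$$

Then $f'=-\gamma$ on $Z_N$, and $f'$ is $\nu$-Hölder continuous with constant $4$. Consider an interval of length $s$ in $[0,\infty)$ with no point of $Z_N$ in its interior. The integral of $h$ over it is at least $8(s/2)^{1+\nu}/(1+\nu)\ge s^{1+\nu}$.

Given $x\ge0$, let $X$ be the largest point of $Z_N$ with $X\le x$. By (3.1),

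$$f(x)\ge-G_{\nu,N}(X)-\gamma(x-X)+(x-X)^{1+\nu}\ge-2.$$

Since $f(0)=0$ and $f\ge0$ on $(-\infty,0]$, we have $f\in\mathcal F_\nu$. On this function, the first $N$ evaluations all return $-2\epsilon$. □

**Theorem 2** *Consider any deterministic gradient-only method.*

*(a) For all $\nu\in(0,1]$ and $\epsilon\in(0,1/2]$, we have $E(\nu,\epsilon)>(2\epsilon)^{-(1+\nu)/\nu}$.*

*(b) Suppose that the method never moves uphill, whatever values it receives, and that $E(1,\epsilon)=\mathcal{O}(\epsilon^{-2})$. Then, for each $\nu\in(0,1)$,*

$$E(\nu,\epsilon)=\Omega\left(\epsilon^{-\frac{1+\nu}{\nu}-(1-\nu)}\right).$$

*Proof* (a) By (3.1) and (3.3), Lemma 4 applies with $N=\lfloor\gamma^{-1-1/\nu}\rfloor$. Hence $E(\nu,\epsilon)\ge N+1>\gamma^{-1-1/\nu}$.

(b) Choose $C\ge1$ such that $E(1,\epsilon)\le C\gamma^{-2}$ for all small $\gamma$. The hypothesis of Lemma 4 must then fail for the exponent $1$ and $N=\lfloor C\gamma^{-2}\rfloor$. By (3.3), there is $p<C\gamma^{-2}$ such that $X=\hat z_p$ satisfies $\gamma X>1$.

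As there are no uphill moves, $s_k=\hat z_{k+1}-\hat z_k\ge0$ for all $k$. Therefore, for every $N>\ell$,

$$G_{\nu,N}(\hat z_\ell)=G_\ell\equiv\sum_{k<\ell}\left(\gamma s_k-s_k^{1+\nu}\right).$$

Let $\gamma$ be so small that $C\gamma^{1/\nu-1}\le1$ and $C^{-\nu}\gamma^{\nu-1}\ge2$. For $\ell\le p$, (3.1) gives $G_\ell\le C\gamma^{1/\nu-1}\le1$. By (3.2) and $\gamma X>1$,

$$G_p\le\gamma X-X^{1+\nu}(C\gamma^{-2})^{-\nu}\le\gamma X\left(1-C^{-\nu}\gamma^{\nu-1}\right)\le-\tfrac12C^{-\nu}\gamma^{\nu-1}.$$

Put $N^*=\lfloor\frac12C^{-\nu}\gamma^{\nu-2-1/\nu}\rfloor$. For $p<\ell\le N^*$, (3.1) now gives $G_\ell\le G_p+\ell\gamma^{1+1/\nu}\le0$. Lemma 4 yields $E(\nu,\epsilon)>N^*$, which is the stated order. □

Part (a) extends the bound of [5] to $\nu<1$, and it holds even if $\nu$ is known. Part (b) covers WNGrad, AdaGrad-Norm, conservative AdaTrust with exact subproblem solutions, and every other deterministic gradient-only step-size rule of order $\epsilon^{-2}$. The next result counts the uphill moves that a universal method needs.

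**Theorem 3** *Suppose that, for some $C\ge1$ and $\epsilon_0>0$, a deterministic gradient-only method satisfies*

$$E(\nu,\epsilon)\le C(2\epsilon)^{-(1+\nu)/\nu}\qquad\text{for all }\nu\in[1/2,1]\text{ and }\epsilon\le\epsilon_0. \tag{3.4}$$

*Then, for every sufficiently small $\epsilon$, there is $f\in\mathcal F_{1/2}$ on which the method makes at least*

$$\frac12\left\lfloor\frac{\log\big(1/(2C\epsilon)\big)}{\log(16C^3)}\right\rfloor$$

*uphill moves before it reaches an $\epsilon$-stationary point.*

*Proof* Let $\epsilon\le\epsilon_0$ be such that $\gamma\le1/(4C)$. We show that the points $\hat z_k$ must return repeatedly to both intervals

$$I_1=\left(0,\frac{1}{2\gamma}\right)\qquad\text{and}\qquad I_2=\left(\frac{1}{2\gamma},\frac1\gamma\right).$$

Given $u\in[\gamma^{-2},\gamma^{-3}]$, choose $\nu\in[1/2,1]$ with $u=\gamma^{-1-1/\nu}$, and let $N=\lfloor Cu\rfloor$. By (3.4) and Lemma 4, some nonnegative $X\in Z_N$ satisfies

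$$1+\sum_\ell s_\ell^{1+\nu}<\gamma X,$$

with $s_\ell$ as in (3.3). In particular, $X>1/\gamma$. By (3.2), we also have $X^{1+\nu}N^{-\nu}<\gamma X$, and so $X<N\gamma^{1/\nu}\le C/\gamma$. It follows that $\sum_\ell s_\ell^{1+\nu}<C$.

Let $I$ be $I_1$ or $I_2$, and suppose that it contains $m$ points of $Z_N$. They divide $I$ into $m+1$ pieces, which lie in distinct intervals of the partition of $[0,X]$. Hence (3.2) gives $(2\gamma)^{-(1+\nu)}(m+1)^{-\nu}<C$. Since $\nu\ge1/2$,

$$m+1>2^{-1-1/\nu}C^{-1/\nu}u\ge\frac{u}{8C^2}.$$

As $u\ge16C^2$, we get $m>u/(16C^2)$. Because $\hat z_0\notin I$, one of these $m$ points has an index between $m$ and $N-1$. We have proved that

$$\text{each of }I_1,\ I_2\text{ contains a point }\hat z_k\text{ with }\frac{u}{16C^2}<k<Cu. \tag{3.5}$$

Now let $u_i=(16C^3)^i\gamma^{-2}$ for $i=0,\ldots,i^*$, where $i^*$ is the largest integer with $Cu_{i^*}\le\gamma^{-3}$. This $i^*$ is the integer part in the statement. The index ranges $W_i=(u_i/(16C^2),\,Cu_i)$ are disjoint and increasing.

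For each even $i<i^*$, (3.5) provides $k\in W_i$ with $\hat z_k\in I_2$, and $k'\in W_{i+1}$ with $\hat z_{k'}\in I_1$. Some move between $k$ and $k'$ goes to the left, and different even values of $i$ give different moves. So at least $i^*/2$ moves to the left occur among the first $\lfloor\gamma^{-3}\rfloor$ points.

By the proof of Theorem 2(a), some $f\in\mathcal F_{1/2}$ has derivative $-\gamma$ at all these points. On this function none of them is $\epsilon$-stationary, and each move to the left is uphill. □

By Corollary 1, Algorithm 1 with $B_k=0$ satisfies (3.4), because $16^{1/\nu}\le256$ for $\nu\ge1/2$. Its evaluation points are $x_0,y_0,y_1,\ldots$, and an uphill move can only follow a restart. It therefore makes $\mathcal{O}(|\log\epsilon|)$ uphill moves, which is the least possible order.

## 4 Sharp bounds for AdaTrust

In this section, $\{x_k\}$ is generated by AdaTrust, as described in the Introduction. Both proofs are in the Appendix. The first result gives bounds whose constants do not depend on the iterates.

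**Theorem 4** *Suppose that A1 and A3 hold and that $\nabla f$ is $L$-Lipschitz on $\mathbb{R}^n$. Let AdaTrust, with $\alpha\in(0,1)$, satisfy (2.4). Then, as $\epsilon\to0$:*

*(a) $T=\mathcal{O}(|\log\epsilon|^2\epsilon^{-2})$.*

*(b) If $\tilde f=\sup\{f(x):\|\nabla f(x)\|\le\|g_0\|\}$ is finite, then $T=\mathcal{O}(\epsilon^{-2})$.*

*The constants depend only on $L$, $M$, $\Gamma$, $\|g_0\|$, $b_0$, $b_{\min}$, $\alpha$ and, in (b), $\tilde f-f_{low}$.*

Corollary 3 of [8] assumes that the set $\{x:\|\nabla f(x)\|\le\|g_0\|\}$ and the sequence $\{\hat b_k\}$ are bounded, and concludes that $T=\mathcal{O}(|\log\epsilon|\,\epsilon^{-2})$. Part (b) weakens the first assumption, drops the second, and removes the logarithm. The next result shows that part (a) is sharp, and that AdaTrust is not universal.

**Theorem 5** *Consider AdaTrust in one variable, with $x_0=0$, $b_0=b_{\min}=\hat b_k=B_k=1$ and exact subproblem solutions.*

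*(a) For $0<\epsilon<\alpha<1$, there is a function $f$ with a $14$-Lipschitz derivative, $f'(0)=-1$ and $f(0)-\inf f\le1/12$, for which (2.4) holds with*

$$T>\frac{\alpha^2}{192\,|\log\alpha|^2}\,|\log\epsilon|^2\epsilon^{-2}.$$

*(b) For all $\alpha\in[0,1)$ and $\nu\in(0,1)$, we have $E(\nu,\epsilon)=\Omega(\epsilon^{-2/\nu})$.*

Part (a) is consistent with [8, Theorem 1]. It shows that the iterate-dependent factor in that theorem can grow as $\epsilon\to0$ while the problem constants stay fixed. For $\nu=1/2$, part (b) gives $\Omega(\epsilon^{-4})$ evaluations, whereas Algorithm 1 needs $\mathcal{O}(\epsilon^{-3})$.

## 5 Conclusion

We have described a deterministic function-free trust-region method whose radius is a target decrease divided by a reference gradient norm. For objectives that are bounded below, and without knowing $\nu$, it needs $\mathcal{O}(\epsilon^{-(1+\nu)/\nu})$ iterations when the gradient is $\nu$-Hölder continuous and the model Hessians are bounded. With exact $\nu$-Hölder continuous Hessians and accurate steps, it needs $\mathcal{O}(\epsilon^{-(2+\nu)/(1+\nu)})$ iterations. Among deterministic gradient-only methods the first order is optimal, and attaining it uniformly in $\nu\in[1/2,1]$ requires a logarithmic number of uphill moves. We have also determined the worst-case order of flexible AdaTrust for Lipschitz gradients.

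The analysis assumes exact gradients, and we have not tested the method numerically. We do not claim that the factor $\lambda^2$ in Theorem 1 is the best possible. Since a restart discards the current iterate, it would be useful to study how information from earlier cycles can be reused in practice.

## Appendix

### Proof of Theorem 4

Write $\gamma_k=\|g_k\|$, $a_k=\gamma_k^2/b_k$, $\kappa=1+L/b_{\min}$ and $\tilde L=2(L+M)$. From $\|d_k\|\le\gamma_k/b_k$, $b_k\ge b_{\min}$, the Lipschitz continuity of $\nabla f$ and (1.4), we obtain

$$\gamma_{k+1}\le\kappa\gamma_k,\qquad b_{k+1}\le b_k+\kappa^2a_k,\qquad f(x_{k+1})\le f(x_k)+\kappa a_k. \tag{A.1}$$

Under the present assumptions, [8, Lemma 3] states that

$$f(x_{k+1})\le f(x_k)-a_k/4\quad\text{whenever }b_k\ge\tilde L. \tag{A.2}$$

Call the index $k$ *small* if $b_k<\tilde L$. Let $\chi_k=1$ for small $k$, and $\chi_k=0$ otherwise. By (A.1) and (A.2),

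$$a_k\le4\big(f(x_k)-f(x_{k+1})\big)+(4\kappa+1)\chi_ka_k\quad\text{for all }k. \tag{A.3}$$

Divide $\{0,\ldots,T\}$ into *phases*, which begin at $0$ and at each $k\ge1$ with $\gamma_k\le\alpha\omega_{k-1}$. The gradient norm at the start of a phase exceeds $\epsilon$, and it is at most $\alpha$ times the norm at the start of the preceding phase. Hence the number of phases satisfies

$$K\le1+\frac{\log(\gamma_0/\epsilon)}{|\log\alpha|}.$$

In a phase starting at $p$, the values $b_k$ increase. Moreover, $a_p\le\gamma_0^2/b_{\min}$, and $a_k\le\gamma_k^2/b_{k-1}=b_k-b_{k-1}$ for the later indices $k$ of the phase. The small indices form an initial segment of the phase. Telescoping over this segment gives

$$\sum_{k\text{ in the phase}}\chi_ka_k\le A\equiv\gamma_0^2/b_{\min}+\tilde L. \tag{A.4}$$

(a) Summing (A.3) and using (A.4), we get $\sum_{k=0}^Ta_k\le S\equiv4\Gamma+(4\kappa+1)AK$. By (A.1), $b_k\le b_0+\kappa^2S$ for $k\le T$. Therefore

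$$(T+1)\epsilon^2<\sum_{k=0}^Ta_kb_k\le S(b_0+\kappa^2S).$$

Since $S=\mathcal{O}(|\log\epsilon|)$, part (a) follows.

(b) Every phase starts at a point where $f\le\tilde f$. By (A.1), (A.2) and (A.4), it follows that $f(x_k)\le\tilde f+\kappa A$ for all $k\le T$. By (A.3) and (A.4), the sum of $a_k$ over any one phase is at most

$$\tilde S\equiv4(\tilde f-f_{low})+(4\kappa+1)A.$$

Next we bound $b_k$. Suppose that $k\le T$ is not small, and let $\ell$ be the least index such that none of $\ell,\ldots,k$ is small. Either $\ell=0$, or $\ell-1$ is small and $a_{\ell-1}\le A$. In both cases, $b_\ell\le b_0+\tilde L+\kappa^2A$. By (A.2),

$$\sum_{i=\ell}^{k-1}a_i\le4\big(f(x_\ell)-f_{low}\big)\le\tilde S.$$

Thus (A.1) gives $b_k\le\bar b\equiv b_0+\tilde L+\kappa^2(A+\tilde S)$. This bound also holds for small $k$.

Throughout a phase starting at $p$ we have $\gamma_k\ge\alpha\gamma_p$, and so $a_k\ge\alpha^2\gamma_p^2/\bar b$. The phase therefore has at most $\tilde S\bar b/(\alpha\gamma_p)^2$ indices. Summing backwards from the last phase, we conclude that

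$$T+1\le\frac{\tilde S\,\bar b}{\alpha^2\epsilon^2}\sum_{i\ge0}\alpha^{2i}=\frac{\tilde S\,\bar b}{\alpha^2(1-\alpha^2)}\,\epsilon^{-2}.$$

□

### Proof of Theorem 5

Since $b_k\ge1=B_k$, the solution of (1.2) is $d_k=-g_k/b_k$. We will also use that the second case of (1.4) gives

$$b_{k+1}^2\le b_k^2+3|g_{k+1}|^2\quad\text{whenever }|g_{k+1}|\le1. \tag{A.5}$$

(a) Let $m\ge1$ be the largest integer with $\alpha^m>\epsilon$. Define $\gamma_0,\ldots,\gamma_{p-1}$ by listing the value $\alpha^i$ exactly $\lceil\alpha^{-2i}\rceil$ times, for $i=0,\ldots,m-1$ in turn. Then set

$$\gamma_k=\alpha^m\quad\text{for }p\le k\le T\equiv p+\lfloor m^2\alpha^{-2m}/48\rfloor.$$

Let $x_k$ and $b_k$ be generated by AdaTrust when it receives $g_k=-\gamma_k$. By (1.4), $b_k=1$ at the first occurrence of each value $\alpha^i$, and $b_k$ grows by at most $\alpha^{2i}$ at each repetition. Hence

$$b_k\le2\quad\text{and}\quad s_k\equiv x_{k+1}-x_k\ge\gamma_k/2\qquad\text{for }k<p.$$

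Let $\psi$ be the piecewise linear interpolant of the points $(x_k,\gamma_k)$, $k\le T$, extended by constants to $\mathbb{R}$. It is nonincreasing and $2$-Lipschitz, with values in $(0,1]$. Define

$$Z=(-\infty,0]\cup\{x_0,\ldots,x_p\}\cup[x_p,x_T],\qquad f(x)=\int_0^x\big(12\operatorname{dist}(\tau,Z)-\psi(\tau)\big)\,d\tau.$$

Then $f'$ is $14$-Lipschitz and $f'(x_k)=-\gamma_k$ for $k\le T$. So AdaTrust generates these iterates on $f$, and (2.4) holds.

We now bound $f$ from below. For $k<p$,

$$f(x_{k+1})-f(x_k)\ge3s_k^2-\gamma_ks_k\ge s_k^2\ge\gamma_k^2/4,$$

and therefore $f(x_p)\ge m/4$. For $p\le k<T$,

$$f(x_k)-f(x_{k+1})=\alpha^{2m}/b_k=b_{k+1}-b_k.$$

Since $b_p=1$, (A.5) gives $b_T^2\le1+m^2/16$. Thus $f(x_T)\ge m/4-(b_T-1)\ge0$. As $f$ decreases on $(-\infty,0]$ and on $[x_p,x_T]$, it follows that $f\ge0$ on $Z$. If $x\notin Z$, and the nearest point of $Z$ to its left is at distance $s$, then $f(x)\ge3s^2-s\ge-1/12$.

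Finally, $\alpha^{m+1}\le\epsilon$ implies $\alpha^{-m}\ge\alpha/\epsilon$ and $2m\ge m+1\ge|\log\epsilon|/|\log\alpha|$. Since $p\ge1$, we have $T>m^2\alpha^{-2m}/48$, and the stated bound follows.

(b) Let every evaluation return $-\gamma$, where $\gamma=2\epsilon\le1$. The first case of (1.4) then never occurs, so (A.5) gives $b_k^2\le1+3k\gamma^2$. Consequently, the step length $\gamma/b_k$ is at least $\gamma^{1/\nu}$ for all

$$k\le\bar k\equiv\tfrac13\left(\gamma^{-2/\nu}-\gamma^{-2}\right).$$

By (3.1), these steps contribute nonpositive terms to (3.3). Lemma 4 with $N=\lfloor\bar k\rfloor+1$ gives $E(\nu,\epsilon)>\bar k$, which is $\Omega(\epsilon^{-2/\nu})$ because $\nu<1$. □
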